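# Informational Size in School Choice: A Short Proof of the Ranking under an Execution Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the ranking of school choice mechanisms by informational size in Feng and Liu (2024, Theorem 2). Schools have one seat each, and information is measured by an *execution count*, an explicit version of the accounting in their proofs. Under this count, immediate acceptance (IA) demands less information than top trading cycles (TTC) and deferred acceptance (DA). TTC demands less than DA with four or more students, and more with three. The proof consists of two counting observations and two explicit problems. Some such count must be specified, because the ranking is false under a literal reading of their definition, and also when one counts only the shortest lists that guarantee an assignment. Under that last measure, TTC demands less than DA in every market with at least three students, while IA can demand more than TTC.

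# 1 Introduction

A student who wants to confirm her assignment must learn something about other students' preferences and about schools' priorities. Feng and Liu (2024), henceforth FL, count the list entries she needs in the worst case and call this number the mechanism's *informational size*. Their main result, Theorem 2, allows heterogeneous priorities. It says that IA has a smaller size than both TTC and DA, and that TTC has a smaller size than DA except with three students, where the order is reversed.

FL reach this result through a lemma on top-ranked schools, an analysis of common priorities, two recursions on the rank of the assigned school, and a separate three-student example. The proof here treats all market sizes together and needs no recursion. Its upper bounds come from two observations. Under IA and TTC, the $t$-th participant to leave uses at most $t$ entries of her list. Under IA and DA, some filled school never has to choose between applicants. The lower bounds come from one problem for TTC and one for DA. The threshold of four students is then the inequality $3n\le 4(n-1)$.

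The definition needs a qualification. FL's displayed formula maximizes over all partial problems that secure an assignment. If "secure" means "guarantee", the complete problem qualifies and all three mechanisms tie. Their Appendix C takes the smallest sufficient message instead, and Section 4.1 shows that the ranking fails when one counts the shortest sufficient lists. So the theorem cannot be proved under either reading.

What FL compute in their Appendix B is a third quantity: the entries consulted while the algorithm runs, together with the priorities of the schools the student prefers to her own. Section 2.2 states this accounting as one rule for all three mechanisms. I prove every clause of the theorem under that rule, for all $n\ge3$ students and $m\ge n$ one-seat schools.

## 1.1 Illustrative Example

There are three students, Ivy, Jon and Kim. Ivy ranks the schools $a,z,b$ and wants to confirm that she gets $z$. Each list costs at most two units, since its last entry can be inferred.

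First consider DA. Jon ranks $b,a,z$ and Kim ranks $a,b,z$. School $a$ ranks Jon, Ivy, Kim, and school $b$ ranks Ivy, Kim, Jon. Kim loses $a$ to Ivy and takes $b$ from Jon. Jon then takes $a$ from Ivy, who goes to $z$. Two preference lists and two priority lists are used, at a cost of eight. No problem costs more, since one school always has a single applicant.

Next consider TTC. Jon and Kim both rank $a,b,z$, and every school ranks Jon, Kim, Ivy. The two preference lists cost only $1+2$. But all three priority lists count in full: $b$ and $z$ point down their lists, and Ivy must learn her standing at $a$. The cost is nine. In larger markets, the saving from early departures makes up for the one extra list.

## 1.2 Related Literature

The closest work is FL, and I know of no other proof of their theorem. Both problems used below are adapted from their Appendix B.1. One clears a single trading cycle per step, and the other passes rejections around a ring of schools. The observation about the $t$-th participant extends the serial dictatorship argument in their introduction. The added ingredients are upper bounds valid for every problem and a ring that works at every rank. The study of long runs of DA goes back to Gale and Shapley (1962).

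Hosseini et al. (2021) study which properties of a matching can be certified from initial segments of preferences. Bampis et al. (2024) minimize queries for stable matchings, and Gonczarowski and Thomas (2022) compare DA and TTC under other complexity measures. The measure in Section 4.1 is a form of certificate complexity, and its lower bounds use the standard sensitivity argument (see Buhrman and de Wolf, 2002). No result from these papers, or from FL, is used in the proofs.

# 2 Model

## 2.1 Preliminary Definitions

There are $n\ge3$ students and $m\ge n$ schools. Each school has one seat, as in FL's algorithms and proofs, which treat seats as separate schools. A *problem* $\Gamma$ gives each student $j$ a strict ranking $R_j$ of all schools and each school $s$ a strict ranking $\succ_s$ of all students. A mechanism $f$ assigns student $j$ the school $f_j(\Gamma)$.

Appendix A describes IA, DA and TTC. IA has a classical version and an adaptive version, in which students skip filled schools (see Mennle and Seuken, 2014). FL describe the adaptive one. The results cover both.

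## 2.2 Measurements

Fix a student $i$ and her list $R_i$, which she knows at no cost. Let $o$ be her $k$-th choice. Only $1\le k\le n$ can arise as the rank of her assignment, since the schools she prefers to it are all filled by other students.

Suppose $f_i(\Gamma)=o$. Run $f$ through the step in which $i$ leaves, or to the end in the case of DA. The *execution count* charges one unit per entry, as follows.

- **(C1)** Each other student's list is charged down to the last school to which she has proposed or pointed. Under adaptive IA, skipped schools are free, so both versions of IA charge one unit per proposal.
- **(C2)** Each school's list is charged down to the lowest student to whom it has pointed, or whom it has chosen from two or more applicants.
- **(C3)** The lists of the $k-1$ schools that $i$ prefers to $o$ are charged in full.

No entry is charged twice. Schools that are empty in $f(\Gamma)$ are disregarded, since no student ever proposes or points to them. Every list then has $n$ entries. The last is free, so a full list costs $n-1$.

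The *informational size* $IS_k(f)$ is the largest count over all problems with $f_i(\Gamma)=o$. By symmetry, it depends on $(i,R_i,o)$ only through $k$. As in FL's Appendix B.3, mechanisms are compared rank by rank:

$$IS(f)\mathrel{\dot<}IS(g)\quad\text{means}\quad IS_k(f)\le IS_k(g)\text{ for all }k,\text{ strictly for some }k.$$

Rules (C1) and (C2) formalize the step-by-step counts in FL's Appendix B. Rule (C3) comes from the opening of their Appendix B.3. The free own list and free last entry are also their conventions. The uniform formulation is mine. It gives exactly their TTC values, but not their IA and DA values, which they compute on selected problems with a varying treatment of $\succ_o$. Here $\succ_o$ is charged only when consulted, as in their general DA calculation.

# 3 Main Results

The ranking follows from three estimates. Write

$$S_k=(n-1)+(n-2)+\dots+(n-k)=\sum_{t=1}^{n-1}\min\{t,k\},$$

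so that $S_1=n-1$ and $S_k\le n(n-1)/2$.

**Lemma 1.** *Under the execution count, for $m\ge n\ge3$ and $1\le k\le n$:*

*(a) $IS_k(IA)\le (n-1)^2+S_k$.*

*(b) $IS_k(TTC)= n(n-1)+S_k$.*

*(c) $IS_k(DA)=2(n-1)^2$ if $k\ge2$, and $(2n-3)(n-1)<IS_1(DA)\le2(n-1)^2$.*

*Proof.* See Appendix B.1. □

**Theorem 1** (FL's Theorem 2, under the execution count). *With $n\ge3$ students, $m\ge n$ one-seat schools and unrestricted priorities:*

*(i) $IS(IA)\mathrel{\dot<}IS(TTC)$ and $IS(IA)\mathrel{\dot<}IS(DA)$.*

*(ii) $IS(TTC)\mathrel{\dot<}IS(DA)$ if $n\ge4$, and $IS(DA)\mathrel{\dot<}IS(TTC)$ if $n=3$.*

*Proof.* See Appendix B.2. □

Assignments under TTC are final, so a student moves down her list only as others leave. Under DA nobody leaves, and all the other students can be pushed almost to the bottom of their lists. In the worst case, their preferences cost $n(n-1)/2$ under TTC and $(n-1)^2$ under DA.

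# 4 Discussion

This section explains why the choice of count matters. The proof of Theorem 1 does not depend on it.

## 4.1 Relations with Shortest Certificates

A *certificate* for $f_i(\Gamma)=o$ reveals an initial segment of every list, in such a way that $f$ assigns $o$ to $i$ in every problem consistent with these segments and $R_i$. Its cost is the number of entries revealed outside $R_i$. Let $C_k(f)$ be the cost of a cheapest certificate, maximized over problems with $f_i(\Gamma)=o$. Define $\dot<$ as before.

**Proposition 1.** *With one-seat schools:*

*(i) $C(TTC)\mathrel{\dot<}C(DA)$ for all $m\ge n\ge3$.*

*(ii) If $m=n=4$, then $C_4(IA)\ge14>12\ge C_4(TTC)$, for both versions of IA.*

*Proof.* See Appendix B.3. □

Thus FL's comparison of TTC and DA for $n\ge4$ also holds for shortest certificates. Their three-student reversal and their comparison of IA with TTC do not.

## 4.2 Sensitivity to the Counting Conventions

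**Skipped schools.** FL charge $t$ preference entries for a student who is active for $t$ steps of IA, and (C1) follows them. Charging skipped schools would break the comparison of adaptive IA with TTC.

To see this, take $m=n=16$. In each of the first three steps, pair off the remaining students and send each pair to a new school that ranks those two last. Let $i$ lose twice and then win her third choice. Let every other student list all previously filled schools before her next target. The priorities cost $14\cdot15$ and the preferences would cost $8\cdot1+4\cdot9+3\cdot13$. The total is $293$, whereas $IS_3(TTC)=282$.

**The assigned school.** The three-student reversal requires that an unconsulted $\succ_o$ be free. If $\succ_o$ were always charged in full, the DA problem in Section 1.1 would cost ten, while no three-student TTC problem costs more than $1+2+3\cdot2=9$.

# 5 Conclusion

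Under the execution count with one-seat schools, FL's ranking follows from elementary bounds on how far each list is read. The advantage of TTC over DA with at least four students also holds for shortest certificates. The advantage of IA over TTC and the three-student reversal depend on how information is charged. The exact certificate sizes of the three mechanisms are not determined here.

# Appendices

## Appendix A Matching Mechanisms

**Immediate acceptance.** At step $t$, every remaining student proposes to her $t$-th choice (classical version) or to her best vacant school (adaptive version). Each vacant school with applicants takes the best one, and both leave. All other proposals are rejected.

**Deferred acceptance.** At each step, every student applies to her best school that has not rejected her. Each school holds its best applicant and rejects the others. The first step without a rejection is the last, and its assignments are final.

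**Top trading cycles.** At each step, every remaining student points to her best remaining school, and every remaining school points to its best remaining student. Each student on a cycle takes the school she points to, and both leave.

## Appendix B Omitted Proofs

In the constructions, any schools beyond the $n$ named ones go at the bottom of all preferences. Since schools can be renamed, we may choose $R_i$ freely.

### B.1 Proof of Lemma 1

**Observation 1.** *Under IA or TTC, order the $n-1$ students other than $i$ by time of departure, breaking ties arbitrarily. The $t$-th costs at most $t$. Under TTC, order the $n$ filled schools in the same way. Rule (C2) charges the $t$-th at most $t$.*

Suppose the $t$-th student proposes or points to a school while $i$ is present. Every school she ranks higher was taken earlier by a student other than $i$, who therefore precedes her. So there are at most $t-1$ such schools. Likewise, when the $t$-th school points to a student, each student it ranks higher has already left with one of the $t-1$ preceding schools.

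**Observation 2.** *Under IA or DA, the priorities cost at most $(n-1)^2$.*

Nobody is rejected in the last step of the full run. Hence a new proposal in that step goes to a school that has never had another applicant. Rule (C2) does not charge this school. Neither does (C3), because the school has not rejected $i$ and was not filled in time for her to skip it. Each of the other $n-1$ filled schools costs at most $n-1$.

**IA.** Student $i$ leaves by step $k$. By Observation 1, the $t$-th other student therefore costs at most $\min\{t,k\}$. These bounds sum to $S_k$, and Observation 2 gives (a).

**TTC.** By Observation 1, the students cost at most $1,\dots,n-1$, and (C2) charges the schools at most $1,\dots,n-1,n-1$. These bounds sum to $n(n-1)+(n-1)$. Rule (C3) raises $k-1$ of the school bounds to $n-1$, which adds at most $(n-2)+\dots+(n-k)$. The total is at most $n(n-1)+S_k$.

For equality, let every school rank the students $1,\dots,n-1,i$. Let the other students rank $o_1,\dots,o_n$, and let $R_i$ begin $o_1,\dots,o_{k-1},o_n$. At step $t<n$, all remaining schools point to student $t$, who takes $o_t$. Then $i$ takes $o=o_n$. Every bound above is attained, which proves (b).

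**DA.** The other students cost at most $(n-1)^2$, so Observation 2 gives the upper bound.

For the lower bound, put $p=n-2$ and call the other students $0,\dots,p$. The schools are $a$, $z$ and a *ring* $b_0,\dots,b_{p-1}$, with subscripts read modulo $p$. First let $k\ge2$. Student $i$ ranks $a$, then any $k-2$ ring schools, then $o=z$. The other lists are

$$
\begin{aligned}
R_0&:\ b_0,\dots,b_{p-1},\ a,\ z,\\
R_j&:\ a,\ b_j,\dots,b_{j+p-1},\ z &&(1\le j\le p),\\
\succ_a&:\ 0,\ i,\ 1,\dots,p,\\
\succ_{b_s}&:\ s+1,\dots,p,\ 0,\dots,s &&(0\le s<p).
\end{aligned}
$$

Insert $i$ last in $\succ_{b_s}$ if she prefers $b_s$ to $o$, and first otherwise. The priority of $z$ is arbitrary. Note that $b_s$ ranks $p$ above $0$, and ranks $j$ above $j+1$ unless $j=s$.

Say that the run is in *position $r$* when each $j\in\{0,\dots,p\}$ is applying to $b_{j+r}$. At step 1, school $a$ keeps $i$ and rejects $1,\dots,p$, so step 2 is position $0$.

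In position $r$, student $p$ ousts $0$ from $b_r$. If $r<p-1$, then for $j=0,\dots,p-1$ in turn, student $j$ moves to $b_{j+r+1}$. She ousts $j+1$ there, because $j+r+1\not\equiv j\pmod p$. Student $p$ then joins $0$ at $b_{r+1}$, which is position $r+1$. From position $p-1$, student $0$ moves on to $a$ and ousts $i$. Student $i$ is rejected by her $k-2$ ring schools and ends at $z$.

Each other student has proposed to $p+1=n-1$ schools. The first contest at $b_s$ is between the last two students in its displayed list: $p$ and $0$ if $s=0$, and $s-1$ and $s$ otherwise. So $b_s$ costs $n-1$, by (C2) if it ranks $i$ first and by (C3) if it ranks her last. School $a$ costs $n-1$ by (C3). The total is $2(n-1)^2$.

For $k=1$, let $o=a$ and put $i$ first at every school. The run is the same until $a$ rejects student $0$, who takes $z$. The only change in cost is that $a$ now costs one unit. The total is $(2n-3)(n-1)+1$, which proves (c). □

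### B.2 Proof of Theorem 1

Parts (a) and (b) of Lemma 1 give $IS_k(IA)<IS_k(TTC)$ for all $k$. If $n\ge4$, then

$$IS_1(TTC)=(n+1)(n-1)\le(2n-3)(n-1)<IS_1(DA),$$

$$IS_k(TTC)\le\tfrac32\,n(n-1)\le2(n-1)^2=IS_k(DA)\qquad(k\ge2).$$

Hence $IS(IA)\mathrel{\dot<}IS(TTC)\mathrel{\dot<}IS(DA)$. If $n=3$, Lemma 1 reads as follows.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| IA | $\le6$ | $\le7$ | $\le7$ |
| DA | $7$ or $8$ | $8$ | $8$ |
| TTC | $8$ | $9$ | $9$ |

Hence $IS(IA)\mathrel{\dot<}IS(DA)\mathrel{\dot<}IS(TTC)$. □

### B.3 Proof of Proposition 1

**TTC.** We show that $C_k(TTC)\le n(n-1)$, strictly when $k=1$.

Cycles are disjoint and persist until cleared, so the order of clearing does not affect the outcome. Clear them one at a time, revealing each member's list down to the entry pointed to. Stop as soon as $i$ leaves. Stop earlier if the remaining students have distinct favorites among the remaining schools. In that case each must receive her favorite, and we reveal their lists down to these favorites. Either way, we obtain a certificate.

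At most $n-1$ schools are cleared, since a cycle through all remaining students would have triggered the earlier stop. By the argument of Observation 1, the cost is at most $2(1+\dots+(n-1))=n(n-1)$.

Equality requires the $(n-1)$-th cleared school to cost $n-1$. It is then cleared when only $i$ and one other student $j$ remain, and they have the same favorite. If $k=1$, that favorite is $o$, so $i$ leaves alone and $R_j$ is never revealed. Thus equality fails for $k=1$.

**DA, $k\ge2$.** Take the ring problem of Appendix B.1. A certificate must reveal the following entries, since otherwise the stated change leaves $i$ at $a$.

- It needs $n-1$ entries of each $R_j$, $0\le j\le p$. Otherwise swap entries $n-1$ and $n$. Student $j$'s $(n-1)$-th proposal then goes to $z$ and ends the run.
- It needs one entry of $\succ_a$. Otherwise put $i$ first.
- It needs one entry of each ring priority, and two if that priority ranks $i$ first. Otherwise move $0$ above all of $1,\dots,p$. Student $0$ then cannot reach $a$ while $i$ holds it, and nobody else can oust $i$.

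So $C_k(DA)\ge(n-1)^2+(n-1)=n(n-1)$. The inequality is strict for $k=2$, where every ring school ranks $i$ first.

**DA, $k=1$.** Modify the ring problem as follows. Each $j\ge1$ lists her ring schools in the same order, followed by $a,z$. Student $0$ lists hers, followed by $z,a$. Put $i$ last at $o=a$ and first at every ring school. The run starts in position $0$ and ends with $0$ at $z$ and $i$ at $a$. Any other proposal to $a$ would oust $i$.

A certificate therefore needs $p$ entries of each $R_j$ with $j\ge1$, and $p+1$ entries of $R_0$. Otherwise $a$ can be moved up one place in that list. It also needs two entries of each ring priority, since otherwise $0$ can be put second there. If $i$ still kept $a$ after that change, student $0$ would end in the ring. Some $j\ge1$ would then end outside it and would have proposed to $a$, a contradiction.

So $C_1(DA)\ge p^2+(p+1)+2p=n(n-1)-1$. Together with the previous bounds, this proves (i).

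**IA.** Consider the following problem, with $\succ_d$ arbitrary.

| $R_i$ | $R_1$ | $R_2$ | $R_3$ | $\succ_a$ | $\succ_b$ | $\succ_c$ |
|---|---|---|---|---|---|---|
| $a$ | $a$ | $b$ | $b$ | $2$ | $i$ | $1$ |
| $b$ | $b$ | $d$ | $a$ | $3$ | $1$ | $2$ |
| $c$ | $c$ | $a$ | $c$ | $1$ | $2$ | $3$ |
| $d$ | $d$ | $c$ | $d$ | $i$ | $3$ | $i$ |

Both versions of IA give $a,b,c,d$ to $1,2,3,i$, respectively. Swapping the last two entries of $\succ_a$ gives $i$ school $a$. Swapping the last two entries of any one of $\succ_b$, $\succ_c$ and $R_3$ gives her $c$. Moving $d$ to the top of $R_1$ or $R_2$ gives $d$ to that student.

A certificate thus needs three entries from each of four lists and one from each of two more. Hence $C_4(IA)\ge14$, while the TTC bound gives $C_4(TTC)\le12$. This proves (ii). □
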